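# The Critical Dimension for Reversal of Mode Commitment in Generative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode commitment in diffusion sampling is often read from the branch responsibilities, that is, the posterior probabilities of the pieces of the data support. For the stochastic sampler this reading is exact: if the dominant responsibility has mean $1-\varepsilon$, the sample ends on another branch with probability $\varepsilon$. This paper determines how badly it can fail for the deterministic sampler in a given dimension. For compactly supported data in $\mathbb R^D$ with finitely many branches, exact scores and $e^{-D}\le\varepsilon\le1/4$, the worst-case probability of abandoning the dominant branch is of order $\min\{1,\varepsilon\sqrt{\log D}\}$. The main result is the example behind the lower bound. It consists of two very close parallel discs with smooth positive densities, in dimension $\exp(O(\varepsilon^{-2}))$, and a fraction $1-\varepsilon$ of its trajectories change branch. While they do so, they avoid the projection caustic and the Critical Boundary Detector shows no peak.

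## 1 Introduction

A diffusion model can be sampled by a reverse stochastic differential equation (SDE) or by the probability-flow ordinary differential equation (ODE) [2]. In both cases a trajectory appears to select a mode well before it reaches the data. Sakamoto and Sakamoto [1] explain this geometrically. At small noise the score is a softmax mixture of branch directions, and the dominant weight switches near the projection caustic, where the nearest data point is not unique. Their Critical Boundary Detector (CBD) is designed to locate such switches. This paper asks how far that account extends to finite noise. When one branch holds almost all the responsibility, must the trajectory end on it?

For the SDE it usually must, because the responsibility of a branch equals the conditional probability of ending there. The theories of symmetry breaking, speciation and critical windows are formulated for this sampler [3–5]. The ODE shares only its one-time marginals with the SDE, so the argument does not transfer, as Khilar points out [6].

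The closest result that we know for the ODE is due to Bozorgnia [7]. He shows that its basins can differ from the Voronoi cells already for three equally weighted atoms. Gao and Jiao [8] find the sharp dimension dependence of several local effects of posterior competition, such as score analyticity and ODE acceleration. These results leave open whether a typical, confidently classified state can end on the wrong branch.

We show that it can, and we determine the dimension required. If the dominant responsibility has mean $1-\varepsilon$, most trajectories keep their branch below dimension $\exp(c_0\varepsilon^{-2})$. In dimension $\exp(C\varepsilon^{-2})$, almost all of them can lose it.

The mechanism is a slow rotation. The branch is the sign of one coordinate of a hidden planar vector. The data reveal this vector through $J$ channels, which fade at geometrically increasing rates. Each channel turns the ODE's estimate through an angle of order $1/J$, but adds variance only of order $1/J^2$ to the relevant coordinate. The angles sum to $\pi$, while the classification error remains $O(J^{-1/2})$. The main difficulty is to build suitable channels in dimension $e^{O(J)}$.

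Several ingredients have precedents. Tanana [10], continuing an example of Kim and Milman [9], showed that non-commuting Gaussian covariances give a heat-flow map a rotational part. Turning a vector in many nearly lossless steps is familiar from products of projections [16]. Our channels sharpen a threshold by recursion, following Moore and Shannon [11] and Valiant [12]. They use parity and repetition, as polar codes do [13]. Sharp class transitions in hierarchical diffusion data were studied in [14].

**Contributions.** First, we bound the reversal probability for all compactly supported data with finitely many branches. Second, we construct hierarchical channels whose posterior mean fades sharply while remaining almost an eigenfunction of the weighted Laplacian. Third, we combine these channels into a two-branch example that attains the bound up to an absolute constant. All results concern exact scores and exact solutions of the ODE.

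## 2 Asymptotic analysis of commitment in generative dynamics

Throughout, $C$, $c_0$ and implied constants are positive and absolute.

### 2.1 Branch responsibilities along the probability flow

**Settings: finitely many branches at finite noise.** Let $\mu$ be a probability measure with compact support $K\subset\mathbb R^D$, partitioned into finitely many Borel branches $K_j$. Write $t=\sigma^2$ and $Y_t=X+\sqrt t\,Z$, where $X\sim\mu$ and $Z$ is an independent standard Gaussian. Let $p_t$ be the density of $Y_t$. The responsibilities and the Bayes error are
$$
w_j(y,t)=\mathbb P(X\in K_j\mid Y_t=y),\qquad \operatorname{err}(t)=1-\mathbb E\max_jw_j(Y_t,t).
$$
The softmax weights of [1] are the small-noise approximations of the $w_j$. The function $\operatorname{err}$ is nondecreasing. The *dominant branch* maximises $w_j$, with ties broken by index.

The deterministic sampler follows
$$
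\dot x_t=-\tfrac12\nabla\log p_t(x_t),\qquad x_t\sim p_t,
$$
towards $t=0$. Since $\mathbb E|\dot x_t|\le\frac12\sqrt{D/t}$, the endpoint $x_0$ exists almost surely and has law $\mu$. The *reversal probability* is
$$
R(t)=\mathbb P\big(x_0\text{ is not on the branch dominant at }(x_t,t)\big).
$$
For the SDE, the corresponding probability equals $\operatorname{err}(t)$.

As in [1], the projection caustic $\mathcal C(K)$ is the set of points with several nearest points in $K$. The detector is $\mathrm{CBD}(x,t)=\|\nabla u_t(x)\|_F$, where $u_t=\nabla\log p_t/|\nabla\log p_t|$.

### 2.2 Persistence of commitment below the critical dimension

We begin with the estimate that limits every possible example.

**Theorem 2.1.** *In the setting above, if $\operatorname{err}(t)\le\varepsilon$ with $0<\varepsilon<1$, then*
$$
R(t)\le C\varepsilon\sqrt{\log\big(eD\log(e/\varepsilon)\big)}.
$$

*Sketch of a proof.* Along trajectories, the responsibilities solve a heat equation whose total dissipation is $O(\varepsilon)$. Their movement on each dyadic time scale is controlled by the dissipation on that scale, and only logarithmically many scales matter. Appendix A contains the full argument. ∎

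### 2.3 Reversal at the critical dimension: responsibility switching away from the caustic

The next theorem is the main result.

**Theorem 2.2 (Reversal between two flat branches).** *For every $0<\varepsilon\le1/4$ there are a dimension $D\le\exp(C\varepsilon^{-2})$ and a measure $\mu$ on $\mathbb R^D$ with $\operatorname{err}(1)\le\varepsilon$, whose branches are two disjoint parallel discs of lower dimension with smooth positive densities, such that the following hold with probability at least $1-\varepsilon$.*

1. *The dominant branches at $(x_1,1)$ and $(x_{1/2},1/2)$ differ, and $x_0$ lies on the latter.*
2. *$x_t\notin\mathcal C(K)$ for all $t\in[1/2,1]$.*
3. *$|\sqrt t\,\mathrm{CBD}(x_t,t)-1|\le\varepsilon$ for all $t\in[1/2,1]$.*

*Sketch of a proof.* Take $J\asymp\varepsilon^{-2}$. Appendix B builds $J$ channels in dimension $e^{O(J)}$. Appendix C couples them so that two collective coordinates follow a planar linear flow, which performs a half-turn. ∎

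Let $\mathcal R(D,\varepsilon)$ be the supremum of $R(1)$ over all data in $\mathbb R^D$, as in Section 2.1, with $\operatorname{err}(1)\le\varepsilon$. Diluting the example gives the sharp law.

**Corollary 2.3.** *For $D\ge2$ and $e^{-D}\le\varepsilon\le1/4$,*
$$
\mathcal R(D,\varepsilon)\asymp\min\{1,\varepsilon\sqrt{\log D}\}.
$$
*As $\varepsilon\to0$, the least $D$ with $\mathcal R(D,\varepsilon)\ge1/2$ is $\exp(\Theta(\varepsilon^{-2}))$.*

**Remark 2.4.** The construction needs approximate eigenfunctions with decay rates up to $\lambda=e^{\Theta(J)}$. Hermite polynomials of Gaussian data are exact eigenfunctions. However, one with rate $\lambda$ has been attenuated by $e^{-\Theta(\lambda)}$ at $t=1$, so its use would cost a dimension doubly exponential in $J$. The hierarchy of Appendix B removes one exponential, and this makes the two theorems match.

## 3 Consequences: from detection to intervention

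### 3.1 Caustic crossings and CBD peaks

By Theorem 2.2, neither a caustic crossing nor a CBD peak is necessary for a confident branch assignment to reverse at finite noise. This holds even for flat branches whose caustic is a hyperplane. The theorems of [1] are unaffected, since they let $\sigma\to0$ for fixed data. Our discs are much closer together than $\sigma$, and the responsibilities are determined by their densities. The flatness of CBD comes from high codimension, which changes $\log D$ only by a constant factor.

### 3.2 Re-noising interventions

In the example, add unit Gaussian noise to a data point and then denoise it. The dominant branch agrees with the original one with probability at least $1-\varepsilon$. Hence the SDE returns the original branch with probability at least $1-2\varepsilon$. The ODE, with the same exact score, returns the opposite branch with probability at least $1-2\varepsilon$.

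## 4 Discussion

**Mechanism and outlook.** Reversal accumulates over many time scales, and a dimension $D$ accommodates about $\log D$ of them. It would be interesting to know whether natural hierarchical data show a weaker form of this rotation.

**Limitations.** The example is a worst case with very large constants, and we make no claim about trained networks. It is also tuned to one noise level: Lemma A.2 gives $R(t/2)\le C\operatorname{err}(t)$ in every dimension. For $\varepsilon<e^{-D}$, we do not know whether the factor $\log(e/\varepsilon)$ in Theorem 2.1 is needed.

## 5 Conclusion

For exact deterministic sampling of compactly supported data with $e^{-D}\le\varepsilon\le1/4$, responsibilities can understate the risk of reversal by a factor of order $\min\{1/\varepsilon,\sqrt{\log D}\}$, and by no more. Two branches suffice to attain this factor.

## A Persistence of commitment

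All data below have compact support. Posterior means therefore have bounded spatial derivatives, locally uniformly in $t>0$, and the noisy densities have Gaussian tails. This justifies the differentiations and integrations by parts.

### A.1 Responsibilities along trajectories

Put $\mathcal L_tg=p_t^{-1}\operatorname{div}(p_t\nabla g)$ and $w=(w_j)_j$. Both $p_t$ and $wp_t$ solve the heat equation, so
$$
\partial_tw=\tfrac12\Delta w+\nabla\log p_t\cdot\nabla w,\qquad \frac d{dt}w(x_t,t)=\tfrac12(\mathcal L_tw)(x_t,t).\tag{1}
$$
Write $\mathbf w_t=w(x_t,t)$ and $\mathbf w_0=\varphi(x_0)$, where $\varphi=(1_{K_j})_j$. Let $V(t)=1-\mathbb E|\mathbf w_t|^2$. Then $V\le2\operatorname{err}$, and (1) gives $\dot V=\mathbb E\|\nabla w\|_F^2$. We also use the identity
$$
\nabla^2\log p_t=t^{-2}\operatorname{Cov}(X\mid Y_t=\cdot)-t^{-1}\mathrm{Id}\succeq-t^{-1}\mathrm{Id}.\tag{2}
$$

**Lemma A.1.** *For $v>0$ and $v/2\le s\le v$, with $\delta=V(v)-V(s)$,*
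$$
\|\mathbf w_0-\mathbf w_v\|_2\le\sqrt{V(v)}+\sqrt{v\dot V(v)},\qquad
\|\mathbf w_s-\mathbf w_v\|_2^2\le\delta+\sqrt{2\delta(v-s)\dot V(v)}.
$$

*Proof.* Let $g_u=w(\cdot,v)*N(0,(v-u)\mathrm{Id})$ and $a(u)=\mathbb E\|\nabla g_u(Y_u)\|_F^2$. Then
$$
\dot a=\mathbb E\|\nabla^2g_u\|_F^2\ge0,\qquad a(v)=\dot V(v),\qquad \frac d{du}g_u(x_u)=-\tfrac12\mathcal L_ug_u(x_u).
$$
Two integrations by parts give Bochner's identity for scalar $g$:
$$
\mathbb E(\mathcal L_ug)^2=\mathbb E\|\nabla^2g\|_F^2-\mathbb E\langle\nabla g,\nabla^2\log p_u\,\nabla g\rangle .
$$
With (2), it yields $\mathbb E|\mathcal L_ug_u|^2\le\dot a+a/u$. By Cauchy–Schwarz and the monotonicity of $a$,
$$
\|g_v(x_v)-g_0(x_0)\|_2^2\le\frac14\int_0^v\frac{du}{\sqrt u}\int_0^v\sqrt u\Big(\dot a+\frac au\Big)du
=\frac{\sqrt v}2\Big(\sqrt v\,a(v)+\int_0^v\frac{a\,du}{2\sqrt u}\Big)\le v\,a(v).
$$
Let $P:L^2(\mu)\to L^2(p_v)$ be conditional expectation. Then $g_0=P^*P\varphi$ and $0\preceq P^*P\preceq1$. Hence $\|\varphi-g_0\|_2^2\le\langle\varphi,(1-P^*P)\varphi\rangle=V(v)$, which proves the first bound.

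By (2), the flow from time $u$ to time $v\ge u$ is $\sqrt{v/u}$-Lipschitz. Thus $\mathbf w_v=h_u(x_u)$ for a function with $\mathbb E\|\nabla h_u\|_F^2\le2\dot V(v)$, when $u\in[s,v]$. By (1),
$$
2\,|\mathbb E\,\mathbf w_v\cdot(\mathbf w_v-\mathbf w_s)|=\Big|\int_s^v\mathbb E\langle\nabla h_u,\nabla w(\cdot,u)\rangle\,du\Big|\le\sqrt{2\delta(v-s)\dot V(v)}.
$$
Finally, $\|\mathbf w_s-\mathbf w_v\|_2^2=\delta+2\,\mathbb E\,\mathbf w_v\cdot(\mathbf w_v-\mathbf w_s)$. ∎

### A.2 Summation over dyadic scales

**Lemma A.2.** *For $t/2\le s<t$, we have $R(s)\le C\operatorname{err}(t)\sqrt{\log(t/(t-s))}$.*

*Proof.* Rescale to $t=1$. Put $\Delta_j=[1-2^{-j},1-2^{-j-1}]$ and choose $J\ge2$ with $s\in\Delta_{J-1}$. Let $\delta_j$ be the increment of $V$ on $\Delta_j$. Choose $v_j\in\Delta_j$ with $\dot V(v_j)|\Delta_j|=\delta_j$. Lemma A.1 gives
$$
\|\mathbf w_0-\mathbf w_{v_1}\|_2^2\le9V(1),\qquad
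\|\mathbf w_u-\mathbf w_{v_j}\|_2^2\le4(\delta_{j-1}+\delta_j)\quad(u\in\Delta_{j-1},\ j\ge2).
$$
So the squared $L^2$ lengths of the $J+1$ links in the chain $0,v_1,\dots,v_J,s$ sum to at most $21V(1)$.

Suppose that the dominant branches at times $u,v\le1$ differ. Then either one of the two maximal responsibilities is below $3/4$, or $|\mathbf w_u-\mathbf w_v|^2\ge1/2$. This has probability at most $8\operatorname{err}(1)+2\|\mathbf w_u-\mathbf w_v\|_2^2$.

Apply this to the endpoints of consecutive groups of at most $k$ links. Cauchy–Schwarz within each group gives
$$
R(s)\le8\lceil(J+1)/k\rceil\operatorname{err}(1)+42kV(1).
$$
Take $k=\lceil\sqrt J\rceil$. ∎

*Proof of Theorem 2.1.* We change the noise variance, as in [15]. Put $b=\log(e/\varepsilon)$ and $h=1/(2Db)$. The likelihood ratio of $N(0,(1+h)t\,\mathrm{Id})$ with respect to $N(0,t\,\mathrm{Id})$ has $(b+1)$-th moment
$$
(1+h)^{-bD/2}(1-bh)^{-D/2}\le\sqrt2.
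$$
Apply Hölder's inequality to the error event of the Bayes classifier at time $t$. This gives $\operatorname{err}((1+h)t)\le\sqrt2\,\varepsilon^{b/(b+1)}\le4\varepsilon$. Now use Lemma A.2 with the times $t<(1+h)t$. ∎

## B Sharp thresholds from parity and repetition

### B.1 Setting and objective

A *channel* is a pair of distinct probability measures $\nu_\pm$ on $[-1,1]^n$, indexed by a uniform sign. Let $q_t$ be the noisy density of $(\nu_++\nu_-)/2$, and let $m(y,t)$ be the posterior mean of the sign. The noisy densities of $\nu_\pm$ are then $(1\pm m)q_t$. For $|\alpha|\le1$ write
$$
\nu^\alpha=\tfrac{1+\alpha}2\nu_++\tfrac{1-\alpha}2\nu_-,
$$
which has noisy density $(1+\alpha m)q_t$.

Put $\mathcal H=\partial_t+\frac12\Delta$. As in (1), $\mathcal Hm=q_t^{-1}\operatorname{div}(q_t\nabla m)$. With expectations under $q_t$, define the information, the rate and the residual by
$$
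I=\mathbb Em^2,\qquad\lambda=\mathbb E|\nabla m|^2/I,\qquad r=\mathcal Hm+\lambda m.
$$
Integration by parts gives
$$
\dot I=-\lambda I<0,\qquad \mathbb Em=\mathbb Er=\mathbb E\,rm=0.\tag{3}
$$
Since $\mathcal H|\nabla m|^2=2\nabla m\cdot\nabla\mathcal Hm+\|\nabla^2m\|_F^2$, it also gives
$$
\ddot I=2\lambda^2I+2\,\mathbb Er^2-\mathbb E\|\nabla^2m\|_F^2 .
$$

Call the channel *$\eta$-good at time $t$* if
$$
\mathbb E|\nabla m|^4\le\lambda^2I,\qquad\mathbb E\|\nabla^2m\|_F^2\le2\lambda^2I,\qquad\mathbb Er^2\le\eta^2\lambda^2I.\tag{4}
$$
These conditions are invariant under $(y,t)\mapsto(ay,a^2t)$. For $\eta\le1$ they imply $0\le\ddot I\le4\lambda^2I$. As $\dot\lambda=\lambda^2-\ddot I/I$, we obtain
$$
\ddot I\ge0,\qquad\Big|\frac{d\log\lambda}{d\log I}\Big|\le3.\tag{5}
$$

Call the channel *$(\theta,\eta)$-good* if $I$ attains both $\theta$ and $\theta^4$, and (4) holds throughout the *window* $\{t:\theta^4\le I(t)\le\theta\}$. We seek good channels with large $\lambda$ and small $\eta$.

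### B.2 The two operations

The *parity* of a channel consists of two independent copies, labelled by the product of their signs. Primes denote the quantities of the new channel.

**Lemma B.1.** *Parity gives $I'=I^2$ and $\lambda'=2\lambda$. It turns an $\eta$-good channel into an $(\eta/\sqrt2)$-good one, with $3/2$ in place of $2$ in (4).*

*Proof.* We have $m'=m_1m_2$ and $r'=r_1m_2+m_1r_2$ under a product measure. Using (3) and $|m|\le1$,
$$
\mathbb E|\nabla m'|^4\le4\,\mathbb E|\nabla m|^4\,\mathbb Em^4\le4\lambda^2I^2,\qquad \mathbb Er'^2=2I\,\mathbb Er^2,
$$
$$
\mathbb E\|\nabla^2m'\|_F^2=2I\,\mathbb E\|\nabla^2m\|_F^2+2\lambda^2I^2\le6\lambda^2I^2 .
$$
Compare these with $\lambda'^2I'=4\lambda^2I^2$. ∎

The *repetition* with parameters $(N,\beta)$ is the channel $\nu'_\pm=(\nu^{\pm\beta})^{\otimes N}$. It restores the information lost by parity and hardly changes the rate.

**Lemma B.2.** *Let $\theta$ be smaller than an absolute constant and put $\beta=\theta^2$. Suppose that (4) holds at time $t$, with $\eta\le1$ and with $3/2$ in place of $2$. Suppose also that $s:=N\beta^2I\in[\theta^4/2,2\theta]$. Then the repetition is $(\eta+C\sqrt\theta)$-good at $t$, and*
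$$
I'=s(1+O(\theta)),\qquad\lambda'=\lambda(1+O(\theta)).
$$

*Proof.* We have $m'=\tanh\ell$, where $\ell=\sum_if(m_i)$ and $f(z)=\operatorname{artanh}(\beta z)$. On $[-1,1]$,
$$
f(z)=\beta z+O(\beta^3|z|^3),\qquad f_z=\beta+O(\beta^3z^2),\qquad f_{zz}=O(\beta^3).
$$
Condition on the new sign. The blocks are then independent, with density $1\pm\beta m=1+O(\beta)$ relative to $q_t$. All estimates below hold for either sign, and we use $\beta^2\le2s$ repeatedly.

Each $f(m_i)$ has mean $O(\beta^2I)$, second moment $\beta^2I(1+O(\beta))$ and size $O(\beta)$. Therefore
$$
\mathbb E\ell^2=s(1+O(\theta)),\qquad\mathbb E\ell^4\lesssim s^2+\beta^2s\lesssim s^2.\tag{6}
$$
Put $Q=|\nabla\ell|^2=\sum_if_z(m_i)^2|\nabla m_i|^2$. By (4), its variance is $O(N\beta^4\lambda^2I)=O(\lambda^2s^2)$. The Hessian of $\ell$ is block diagonal, with blocks $f_z\nabla^2m_i+f_{zz}\nabla m_i\nabla m_i^{\mathsf T}$. Hence
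$$
\mathbb EQ=\lambda s(1+O(\beta)),\qquad\|Q\|_2\lesssim\lambda s,\qquad\mathbb E\|\nabla^2\ell\|_F^2\le(\tfrac32+O(\beta))\lambda^2s.\tag{7}
$$
The chain rule gives $\mathcal H\ell+\lambda\ell=\sum_i(\beta r_i+e_i)$, where
$$
|e_i|\lesssim\beta^3\big(|m_ir_i|+\lambda m_i^2+|\nabla m_i|^2\big).
$$
By (3), each $r_i$ remains centred under the density $1\pm\beta m$. By (4), $\mathbb E|e_i|\lesssim\beta^3\lambda I$ and $\mathbb Ee_i^2\lesssim\beta^6\lambda^2I$. Independence now yields
$$
\|\mathcal H\ell+\lambda\ell\|_2\le\eta\lambda\sqrt s+C\lambda s.\tag{8}
$$

It remains to apply $\tanh$. From (6), $I'=s(1+O(\theta))$. Since $|\nabla m'|^2=Q\operatorname{sech}^4\ell$,
$$
\mathbb E|\nabla m'|^2=\mathbb EQ+O(\|Q\|_2\|\ell^2\|_2)=\lambda s(1+O(\theta)),\qquad \mathbb E|\nabla m'|^4\lesssim\lambda^2s^2 .
$$
This gives the formula for $\lambda'$ and, as $s$ is small, the first condition in (4). The second follows from (7) and $\|\nabla^2m'\|_F\le\|\nabla^2\ell\|_F+2Q$. Finally,
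$$
\mathcal Hm'+\lambda m'=\operatorname{sech}^2\ell\,\big(\mathcal H\ell+\lambda\ell-Q\tanh\ell\big)+\lambda\big(\tanh\ell-\ell\operatorname{sech}^2\ell\big).
$$
The last bracket is $O(\ell^2)$, so the whole expression has norm at most $\eta\lambda\sqrt s+C\lambda s$. By (3), replacing $\lambda$ with $\lambda'$ on the left can only decrease the norm. This gives the third condition. ∎

We start from $\nu_\pm=\delta_{\pm1}$ on $\mathbb R$, whose posterior mean is $\tanh\ell$ with $\ell=y/t$. For $1/t\in[\theta^4/2,2\theta]$, estimates (6)–(8) hold with $s=\lambda=1/t$ and $\eta=0$. The last part of the proof shows that this channel is $(\theta,C\sqrt\theta)$-good.

### B.3 Iteration

**Proposition B.3.** *For every sufficiently large $J$ there are numbers $\omega\ge e^{-CJ}$ and $n\le e^{-2J}/\omega$, and $J$ channels of dimension at most $n$, each $(\omega,CJ^{-5})$-good, such that*
$$
I_j(1)=\omega^4,\qquad\lambda_1(1)\ge6,\qquad\lambda_{j+1}(1)\ge20\lambda_j(1).
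$$

*Proof.* Consider a $(\theta,\eta)$-good channel with $\theta$ small and $\eta\le1$, and let $\theta'\in[\theta^{3/2},\theta]$. A *round* consists of parity followed by repetition, with $\beta=\theta'^2$ and $N=\lceil2\theta'^{-3}\theta^{-2}\rceil$.

Across the old window, $s=N\theta'^4I^2$ decreases from at least $2\theta'$ to at most $3\theta'\theta^6\le\theta'^4/2$. By the two lemmas, the new channel is $(\theta',\eta/\sqrt2+C\sqrt{\theta'})$-good, and its window lies inside the old one. There $\lambda'=2\lambda(1+O(\theta'))$. The dimension grows by a factor $2N\le\theta'^{-6}$.

Fix an absolute $\theta_0$ so small that rounds preserve $\eta\le1$ and multiply $\lambda$ by at least $1.9$. Starting from $\delta_{\pm1}$, perform $L$ rounds with parameter $\theta_0$. Call the resulting windows $\mathcal T_0\supset\mathcal T_1\supset\cdots$. Then apply three finishing steps, which do not depend on $L$.

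1. Lower the parameter to $J^{-10}$ by rounds with $\theta'=\max\{\theta^{3/2},J^{-10}\}$.
2. Perform $\lceil15\log J\rceil$ further rounds with parameter $J^{-10}$. Afterwards $\eta\lesssim J^{-5}$.
3. Apply parity alone, which squares the parameter, until the parameter is some $\omega\in[e^{-2AJ},e^{-AJ}]$. The constant $A$ is chosen below.

These steps multiply the dimension by at most $2AJ\exp(O(\log^2J))$. The parameters of their rounds have bounded sum. They therefore multiply $\lambda$ by a factor that is, up to absolute constants, a power of two independent of $L$ and $t$.

Let $\tau_L\in\mathcal T_L$ be the right endpoint of the final window. Then $1\le\tau_L\lesssim1$. Rescale the data by $\tau_L^{-1/2}$, so that $I(1)=\omega^4$, and let $\Lambda_L$ be the resulting rate at time $1$.

For $L'>L$, both $\tau_L$ and $\tau_{L'}$ lie in $\mathcal T_L$. By (5), the rate after $L$ rounds varies on $\mathcal T_L$ by a factor of at most $\theta_0^{-9}$. Hence
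$$
\Lambda_{L'}\ge c_0\,1.9^{L'-L}\Lambda_L,\qquad\Lambda_0\ge c_0.
$$
Take $L=pj$ for $j=1,\dots,J$, where $p$ is a large absolute integer. The rates then have the stated separation. For large $J$, the dimensions are at most $n=e^{BJ}$ with $B=6p\log(1/\theta_0)+1$. Choose $A=B+2$. ∎

Put $a_j(t)=I_j(1)/I_j(t)$, which increases to $1$ at $t=1$. Before the window, $a_j\le\omega^3$. Inside it, (5) says that $I_j$ is convex and that $\lambda_j(t)\le\lambda_j(1)a_j(t)^{-3}$. Since $\dot a_j=\lambda_ja_j$, the latter gives $\frac d{dt}a_j^3\le3\lambda_j(1)$. Consequently, for $t\le1$,
$$
a_j(t)\le\max\Big\{\omega^3,\frac1{1+\lambda_j(1)(1-t)}\Big\},\qquad
a_j(t)\le\tfrac12\ \Longrightarrow\ 1-t\ge\frac1{4\lambda_j(1)}.\tag{9}
$$
In particular, $a_j(1/2)\le1/4$.

## C Construction of the reversal

In this appendix $J$ is large and $t\in[1/2,1]$.

### C.1 A planar flow that performs a half-turn

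For $c>0$ put
$$
v_j=(2^j,c)^{\mathsf T},\qquad M(t)=\mathrm{Id}+\sum_{j=1}^Ja_j(t)v_jv_j^{\mathsf T}.
$$
Let $b=M_{12}/M_{22}$ and
$$
M_\perp=M_{11}-b^2M_{22}=1+b^2+\sum_ja_j(2^j-cb)^2.
$$
Then $M=TT^{\mathsf T}$, where $T=\begin{pmatrix}1&b\\0&1\end{pmatrix}\operatorname{diag}(\sqrt{M_\perp},\sqrt{M_{22}})$.

If $\dot W=\frac12\dot MM^{-1}W$, then $\zeta=T^{-1}W$ satisfies $\dot\zeta=\frac12\big((T^{-1}\dot T)^{\mathsf T}-T^{-1}\dot T\big)\zeta$. This is a rotation with angular velocity
$$
\Omega=\frac{\dot b}2\sqrt{\frac{M_{22}}{M_\perp}}=\frac c2\sum_j\frac{\dot a_j\,(2^j-cb)}{\sqrt{M_{22}M_\perp}}.
$$
Note that $\zeta_2=W_2/\sqrt{M_{22}}$, and that $M_{22}\le2$ when $c\le80/J$.

**Lemma C.1.** *Some $c\in[\pi/J,80/J]$ satisfies $\int_{1/2}^1\Omega\,dt=\pi$.*

*Proof.* The formula for $M_\perp$ gives $|\Omega|\le\frac c2\sum_j\dot a_j/\sqrt{a_j}$. The angle is therefore at most $cJ$, which equals $\pi$ at $c=\pi/J$.

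Now take $c=80/J$. Since $b^2\le M_\perp\le M_{11}$,
$$
\Omega\ge\frac c2\sum_j\dot a_j\Big(\frac{2^j}{\sqrt{2M_{11}}}-c\Big).
$$
While $a_j\le1/2$, (9) gives $a_l\le\omega^3+4\cdot20^{j-l}$ for $l>j$. At those times
$$
M_{11}=1+\sum_l4^la_l\le2+\tfrac43\,4^j+4^j\le3\cdot4^j .
$$
Each $a_j$ crosses $[1/4,1/2]$. The angle is thus at least $40\big(\frac1{4\sqrt6}-c\big)>\pi$. Continuity in $c$ finishes the proof. ∎

Fix this $c$ from now on.

### C.2 Realisation by an isotropic diffusion

The responsibilities and the Bayes error make sense for any decomposition $\mu=\mu_++\mu_-$, even when the supports overlap. We separate the supports in Section C.3.

**Proposition C.2.** *For large $J$ there is a probability measure $\mu=\mu_++\mu_-$ on $[-1,1]^d$, with $J\le d\le e^{CJ}$, such that $\operatorname{err}(1)\le CJ^{-1/2}$ and*
$$
\mathbb P\Big(\big(w_+(x_1,1)-\tfrac12\big)\big(w_+(x_{1/2},\tfrac12)-\tfrac12\big)<0\Big)\ge1-CJ^{-1/2}.
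$$

*Proof.* **The data.** Let $\Gamma$ be the $2\times J$ matrix with columns $\omega^2v_j$, and put $\Sigma=\operatorname{diag}(1/I_j)$. Then $M=\mathrm{Id}+\Gamma\Sigma\Gamma^{\mathsf T}$. The first two columns show that both singular values of $\Gamma$ are at least $\omega^2c/3$.

Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. Let $\Theta\in\mathbb R^J$ be centred Gaussian with precision matrix $\Gamma^{\mathsf T}\Gamma+\kappa^2\Pi$, where $0<\kappa<1$. Then $G=\Gamma\Theta$ is standard Gaussian in $\mathbb R^2$, and $\mathbb E|\Theta|^2\le(\omega\kappa)^{-C}$.

Put $\alpha(u)=\frac12\tanh(2u/\sqrt N)$ and $\alpha_j=\alpha(\Theta_j)$. Given $\Theta$, draw $N$ independent blocks from $\nu_j^{\alpha_j}$ for each $j$. Let $\mu_\pm$ be the law of all the blocks, restricted to the event $\pm G_2>0$. With $m_{ji}=m_j(y_{ji},t)$,
$$
p_t(y)=\prod_{j,i}q_{j,t}(y_{ji})\;\mathbb E_\Theta\prod_{j,i}(1+\alpha_jm_{ji}).\tag{10}
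$$

**Error convention.** The derivatives of $m_j$ are posterior cumulants divided by powers of $t$. Hence $|\nabla m_j|\lesssim\sqrt n$ and $|\Delta m_j|\lesssim n$. Also $\mathbb E|\nabla\log q_{j,t}|^2\le2n$. It follows that, throughout $[1/2,1]$,
$$
\|r_j\|_2\le\|\mathcal Hm_j\|_2\lesssim n,\qquad I_j\ge\omega^4,\qquad\lambda_j\lesssim n\omega^{-4}.\tag{11}
$$
Write $A\approx B$ if
$$
\mathbb E|A-B|\le\omega^{-C}\big(\kappa+\kappa^{-C}N^{-1/2}\big)
$$
under the law of $(\Theta,Y_t)$, uniformly in $t$. This relation survives conditioning on $Y_t$ and multiplication by deterministic factors of size $\omega^{-O(1)}$. We use it a bounded number of times. We may therefore choose $\kappa=\omega^{C_1}$ and then $N=\lceil\omega^{-C_2}\rceil$, with $C_1,C_2$ absolute, so that every such error is at most $\omega$. The total dimension is $d\le JNn\le e^{CJ}$.

**The posterior mean.** Define
$$
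S_j=N^{-1/2}\sum_im_{ji},\qquad\rho_j=N^{-1/2}\sum_ir_j(y_{ji},t),\qquad U=\Sigma S,\qquad W=\Gamma U.
$$
The function $\alpha$ satisfies
$$
|\alpha(u)|\le\min\{\tfrac12,|u|/\sqrt N\},\qquad|\sqrt N\alpha(u)-u|\lesssim u^2/\sqrt N,\qquad|\sqrt N\alpha'(u)-1|\lesssim u^2/N .
$$
Given $\Theta$, the averages over $i$ of $m_{ji}^2$ and $|\nabla m_{ji}|^2$ have means $I_j(1+O(|\alpha_j|))$ and $\lambda_jI_j(1+O(|\alpha_j|))$. Their variances are $O(n^2/N)$. Expanding the denominators gives
$$
\sum_i\frac{\alpha'(\Theta_j)m_{ji}}{1+\alpha_jm_{ji}}\approx S_j-I_j\Theta_j,\qquad
\frac1{\sqrt N}\sum_i\frac{\alpha_j|\nabla m_{ji}|^2}{1+\alpha_jm_{ji}}\approx\lambda_jI_j\Theta_j.\tag{12}
$$

Let hats denote conditional expectation given $Y_t$. The first sum in (12) is the derivative of the log-likelihood in $\Theta_j$. Integration by parts in the posterior shows that its conditional mean is $(\Gamma^{\mathsf T}\hat G+\kappa^2\Pi\hat\Theta)_j$. Since $\mathbb E|\kappa^2\Pi\Theta|\le\kappa\sqrt J$, we obtain
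$$
U-\hat\Theta\approx\Sigma\Gamma^{\mathsf T}\hat G,\qquad\text{and hence}\qquad W\approx M\hat G.\tag{13}
$$

**The dynamics.** Differentiation along the sampler is the operator $\partial_t-\frac12\nabla\log p_t\cdot\nabla$. For one block,
$$
\partial_tm_j-\tfrac12\nabla\log q_{j,t}\cdot\nabla m_j=\tfrac12(r_j-\lambda_jm_j).
$$
By (10), the remaining part of $\dot S_j$ is $-\frac12$ times the conditional mean of the second expression in (12). Thus
$$
\dot S_j\approx\tfrac12\big(\rho_j-\lambda_jS_j-\lambda_jI_j\hat\Theta_j\big),\qquad
\dot U_j\approx\tfrac12\lambda_j(U_j-\hat\Theta_j)+\frac{\rho_j}{2I_j}.
$$
Using (13) and $\dot\Sigma=\operatorname{diag}(\lambda_j)\Sigma$, we find
$$
\dot W\approx\tfrac12\dot MM^{-1}W+\sum_j\frac{\omega^2\rho_j}{2I_j}\,v_j.\tag{14}
$$
Both sides are functions of $(y,t)$, and $x_t$ has the law of $Y_t$. So (14) holds in mean along the sampler.

By (3), $\rho_j$ is a sum of independent centred terms given $\Theta$. Hence $\mathbb E|\rho_j|\le2\|r_j\|_2$. Moreover,
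$$
\|T^{-1}\|\le1,\qquad|T^{-1}v_j|\le\min\{a_j^{-1/2},2^{J+1}\}.
$$
Consider the $j$-th forcing term of (14), multiplied by $T^{-1}$. Inside the window of channel $j$, its mean norm is at most $\|r_j\|_2/\sqrt{I_j}\lesssim J^{-5}\lambda_j$. The integral of $\lambda_j$ over that window is $3\log(1/\omega)\lesssim J$. Before the window we have $I_j\ge\omega$, and (11) bounds the mean norm by $C2^Jn\omega\le Ce^{-J}$.

Now sum over $j$. The unforced equation for $\zeta=T^{-1}W$ is a rotation through the total angle $\pi$, so it does not amplify errors. Therefore
$$
\mathbb E\,|\zeta(1)+\zeta(1/2)|\lesssim J^{-3}.\tag{15}
$$

**The responsibilities.** Given $\Theta$, the variable $W_2(Y_t)$ has mean $\omega^2c\sum_j\sqrt N\alpha_j\approx G_2$ and variance at most $2c^2J\lesssim1/J$. Outside an event of probability $O(J^{-1/2})$, we have $|G_2|\ge J^{-1/2}$ and the bias is at most $J^{-1/2}/4$. Chebyshev's inequality then bounds the conditional probability of $|W_2-G_2|\ge|G_2|/2$ by $C/(JG_2^2)$. This integrates to $O(J^{-1/2})$ over $|G_2|\ge J^{-1/2}$. Hence, for each $t$,
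$$
\mathbb P\big(\operatorname{sign}W_2=\operatorname{sign}G_2,\ |W_2|\ge J^{-1/2}/2\big)\ge1-CJ^{-1/2}.\tag{16}
$$
In particular, $\operatorname{err}(1)\lesssim J^{-1/2}$.

On the event $(w_+-\frac12)W_2\le0$, the classifier $\operatorname{sign}W_2$ has conditional error at least $1/2$. By (16), this event has probability $O(J^{-1/2})$ at each time. Finally, (15), (16) and Markov's inequality show that $W_2$ has opposite signs at $(x_{1/2},1/2)$ and $(x_1,1)$, except with probability $O(J^{-1/2})$. ∎

### C.3 Separation of the branches

We use the following stability fact. Suppose that the two parts of a sequence of probability measures converge vaguely to $q\mu_\pm$, where $0<q\le1$. Their Gaussian convolutions converge with all derivatives, locally uniformly for $t>0$. So the trajectory and its responsibilities converge uniformly on $[1/2,1]$ for every starting point $x_1$. By Fatou's lemma, every open condition on these paths has limiting lower probability at least $q$ times its probability for $\mu$. When $q=1$, Scheffé's lemma also shows that $\operatorname{err}(1)$ converges, since it is the integral of the minimum of the two noisy densities.

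*Proof of Theorem 2.2.* Take $\mu_\pm$ from Proposition C.2 and put $D=d^6$. Let $B\subset\mathbb R^d$ be the closed ball of radius $d$, and set
$$
K_\pm=B\times\{\pm h\}\times\{0\}\subset\mathbb R^D.
$$
The caustic is the hyperplane on which coordinate $d+1$ vanishes. Give $K_\pm$ smooth positive densities of mass $1/2$ that converge weakly to $\mu_\pm\otimes\delta_0$ as $h\to0$.

In the limit, the added coordinates evolve as $\sqrt t$ times a fixed standard Gaussian vector and do not affect the responsibilities. The limiting trajectory therefore avoids the hyperplane almost surely. By stability, for small $h$ we have $\operatorname{err}(1)\lesssim J^{-1/2}$. Likewise, item 2 and the change of dominant branch both hold with probability $1-O(J^{-1/2})$. Lemma A.2 gives $R(1/2)\lesssim J^{-1/2}$, which completes item 1.

For item 3, let $\hat X$ and $\operatorname{Cov}$ be the posterior mean and covariance. By (2),
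$$
\mathrm{CBD}(x,t)=\frac{\|(\mathrm{Id}-u_tu_t^{\mathsf T})(\mathrm{Id}-\operatorname{Cov}/t)\|_F}{|x-\hat X|}.
$$
The numerator is $\sqrt D+O(d^2)$. Write $x_t=(y_t,\sqrt t\,g)$, where $y_t\in\mathbb R^{d+1}$ and $g$ is standard Gaussian. Both $\sup_t|y_t|$ and $\big||g|-\sqrt D\big|$ have mean $O(d)$. Outside an event of probability $O(1/d)$, the denominator is thus $\sqrt{tD}+O(d^2)$ throughout $[1/2,1]$. Hence $\sqrt t\,\mathrm{CBD}(x_t,t)=1+O(1/d)$.

Take $J=\lceil C\varepsilon^{-2}\rceil$ with $C$ sufficiently large. ∎

*Proof of Corollary 2.3.* The upper bound is Theorem 2.1, since $\log(e/\varepsilon)\le D+1$. The statement about the least dimension follows directly from Theorems 2.1 and 2.2.

For the lower bound, first take two atoms of masses $1-\varepsilon$ and $\varepsilon$, and let their distance tend to zero. The heavier atom is dominant with probability tending to one, so $\mathcal R(D,\varepsilon)\ge\varepsilon$. This settles bounded $D$.

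For large $D$, take $J\asymp\log D$ in Proposition C.2, so that $d+1\le D$. Write its Bayes error bound as $C_3J^{-1/2}$, and put $q=\min\{1,\varepsilon\sqrt J/(2C_3)\}$. Place $q\mu_\pm$ at heights $\pm h$, and add an atom of mass $1-q$ to the positive branch. Let $h\to0$ while the atom tends to infinity.

The limiting Bayes error is at most $qC_3J^{-1/2}\le\varepsilon/2$. By stability, the dominant branches at times $1$ and $1/2$ differ with probability at least $q/2-o(1)$. Subtracting $R(1/2)$ and using Lemma A.2, we eventually have
$$
R(1)\ge q/2-CqJ^{-1/2}-o(1)\ge q/4\gtrsim\min\{1,\varepsilon\sqrt{\log D}\}.\qquad∎
$$
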